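# On the Dimension of the Set of Partial Degenerate Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an image is constant along a line segment, a displacement along that segment can be seen only where the segment ends. Such endpoints give rise to the 1-D partial degenerate pixels of Qiu and Xing (2013). We ask how many of them an image can have. Let a planar image be Hölder continuous of order $\beta\in(0,1]$, and let $\kappa\ge\beta$. Consider the endpoints past which the intensity changes by at least a constant times $\tau^\kappa$ at some arbitrarily small distances $\tau$. We prove that their Hausdorff dimension is at most $\min\{2,(4\kappa-\beta)/(\kappa+\beta)\}$, and that for every such $\beta$ and $\kappa$ some image attains this value. The upper bound rests on a weighted point–line incidence inequality. The extremal images come from new point–line configurations, which also attain the exponents in a theorem of Cohen, Pohoata and Zakharov on families of tubes.

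**Key Words:** Aperture problem; Degenerate pixels; Hausdorff dimension; Hölder continuity; Image registration; Point–line incidences.

## 1 Introduction

Suppose that two aerial photographs of a ploughed field are to be aligned. A displacement across the furrows produces a mismatch everywhere. A displacement along them produces one only where the furrows end. The importance of such endpoints for perceiving motion has been known since Wallach (1935).

Qiu and Xing (2013) built this distinction into a statistical theory of image registration. Their *1-D degenerate* pixels lie inside a segment of constant intensity, and their *1-D partial degenerate* pixels lie only at the end of one. They remark that, under regularity conditions which they leave unspecified, the former make up countably many disjoint segments and the latter are the endpoints. In general, however, there can be uncountably many segments, and those of equal intensity can cross. Endpoints of large families of segments can behave very irregularly (Nikodym 1927, Larman 1971). Since an endpoint is informative only to the extent that the intensity changes beyond it, we ask: *how large can the set of endpoints be, if the intensity must change past them at a given rate?*

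We know of no earlier treatment of this question. The closest work concerns points in the unit square, each carrying a line that stays at distance $\delta$ from all the other points. Cohen, Pohoata and Zakharov (2025) showed that there can be at most $\delta^{-3/2-o(1)}$ such points. More generally, their Theorem 1.4 excludes $\delta^{-t}$ points that each carry a discretized $\sigma$-dimensional family of such lines when $2t+\sigma>3$. After constructions by Logunov and Zakharov (2025) and Hunter et al. (2026), Pohoata (2026) proved that the exponent $3/2$ is sharp.

These results do not answer our question. Our segments extend to one side only, they may approach each other freely near their ends, and Hausdorff dimension requires control at every scale. We therefore extend the method of Cohen et al. (2025) to weighted families in which only distant incidences on one side are forbidden. We also construct evenly spaced configurations that approach the boundary $2t+\sigma=3$ for every $1<t\le3/2$. Together these determine the largest possible dimension for Hölder images of order at most one.

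Section 2 states the main theorem, and Section 3 presents the two point–line results. Sections 4 and 5 prove the upper and lower bounds. Section 6 contains some remarks. The point–line results are proved in the Appendix.

## 2 Degenerate Pixels and Their Endpoints

An image is a function $I$ on $\Omega=[0,1]^2$, and a pixel is a point $\mathbf x=(x_1,x_2)\in\Omega$. We assume that $I$ is *$\beta$-Hölder*, meaning $|I(\mathbf x)-I(\mathbf x')|\le C\|\mathbf x-\mathbf x'\|^\beta$ with $0<\beta\le1$. We extend $I$ to the plane with the same constant.

**Definition 1** (Qiu and Xing 2013) A pixel is *1-D partial degenerate* if it is an endpoint of a segment on which $I$ is constant, but is not an interior point of any such segment. These pixels form the set $PD_{1,I}$.

**Definition 2** For $\kappa>0$, let $E_\kappa(I)$ be the set of pixels $\mathbf x$ for which there are a unit vector $\mathbf v$ and $r>0$ such that $I$ is constant on $[\mathbf x-r\mathbf v,\mathbf x]$ and

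$$\limsup_{\tau\downarrow0}\frac{|I(\mathbf x+\tau\mathbf v)-I(\mathbf x)|}{\tau^\kappa}>0. \tag{1}$$

The sets $E_\kappa(I)$ increase with $\kappa$ and are empty for $\kappa<\beta$. For example, if $I=x_2+|x_1-1/2|$, then the roof edge $x_1=1/2$ lies in $E_1(I)\cap PD_{1,I}$. Write $\dim$ for Hausdorff dimension.

**Theorem 1** *Let $0<\beta\le1$ and $\kappa\ge\beta$, and put*

$$s^*=\min\left\{2,\ \frac{4\kappa-\beta}{\kappa+\beta}\right\}.$$

*(i) Every $\beta$-Hölder image satisfies $\dim E_\kappa(I)\le s^*$.*

*(ii) Some $\beta$-Hölder image satisfies $\dim\left(E_\kappa(I)\cap PD_{1,I}\right)=s^*$.*

Consider a Lipschitz image. The endpoints at which it fails to be differentiable along the line have dimension at most $3/2$, and this is sharp. Outside a set of area zero, the change past every endpoint is $o(\tau^\kappa)$ for all $\kappa<3/2$. At $\kappa=3/2$, the exceptional set can have full dimension.

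By monotonicity, it suffices to treat $\gamma=\kappa/\beta\in[1,3/2]$. Then $t=s^*/\gamma$ lies in $[4/3,3/2]$, and

$$\delta^{t}=\rho^{s^*},\qquad \delta^{3-t}=\rho\,\delta^{s^*-1}\qquad\text{when }\delta=\rho^\gamma. \tag{2}$$

These identities explain the formula. A change of size $\rho^\kappa$ at distance $\rho$ past an endpoint creates a disc of radius about $\delta$ that segments of the same intensity must avoid. An extremal image has about $\delta^{-t}$ such discs, with about $\delta^{-(3-t)}$ segments aimed at them. The two identities give the critical exponent for covering the endpoints at scale $\rho$ and at scale $\delta$, respectively.

## 3 Proposed Point–Line Method

A triple $\omega=(a,b,c)$ represents the point $(a,b)$ together with the line of slope $c$ through it. The vertical gap between the point of $\omega$ and the line of $\omega'$ is

$$g(\omega,\omega')=b-b'-c'(a-a').$$

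Following Cohen et al. (2025), a *$(u,w)$-box* is a set of the form

$$\{|a-a_0|\le u,\quad |c-c_0|\le w,\quad |b-b_0-c_0(a-a_0)|\le uw\}.$$

We write $\|\mu\|$ for the total mass of a measure $\mu$.

### 3.1 A weighted upper bound

**Theorem 2** *Let $1\le t\le2$, $\Lambda>0$ and $\delta,\rho\in(0,1]$. Let $\mu$ be a finitely supported measure on $[0,1)^3$ such that*

*(a) $|g(\omega,\omega')|\ge\delta$ for all atoms with $a'>a+\rho$;*

*(b) for each $w\in[\delta,1]$, every $(u,w)$-box with $u=\max(\rho,\delta/w)$ has mass at most $\Lambda\delta^tw^{3-2t}$.*

*Then $\|\mu\|\le C_\epsilon\delta^{-\epsilon}\Lambda$ for every $\epsilon>0$, where $C_\epsilon$ depends only on $\epsilon$.*

The proof uses the rescaling, uniformization and direction counting of Cohen et al. (2025). We replace their analysis of Lipschitz functions by a random walk argument.

### 3.2 Evenly spaced configurations

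**Theorem 3** *Let $1<t\le3/2$ and $\eta>0$. For all sufficiently small $\delta$, there is a finite set $X\subset[0,1]^3$ with $|X|\ge\delta^{-(3-t)+\eta}$ such that any distinct $\omega,\omega'\in X$ satisfy one of the following:*

*(a) their points coincide, and $|c-c'|\ge\delta^{3-2t+\eta}$;*

*(b) their points are at least $\delta^{t/2+\eta}$ apart, and $|g(\omega,\omega')|\ge\delta^{1+\eta}$.*

Up to factors $\delta^{O(\eta)}$, this gives $\delta^{-t}$ evenly spaced points, each with $\delta^{-(3-2t)}$ evenly spaced lines that avoid all the other points. Thus the boundary $2t+\sigma=3$ is attained in the limit.

The use of traces and norms in a totally real field is due to Pohoata (2026). His example has one line per point, and its points lie on about $\delta^{-1/2}$ parallel lines, so it cannot give Theorem 1(ii) in general. We use a square lattice instead, restricted to a sphere in the manner of Behrend (1946).

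## 4 The Upper Bound

We prove Theorem 1(i). We may assume $\gamma<3/2$. Fix $s\in(s^*,2)$.

**Reduction to one scale.** Split $E_\kappa(I)$ into countably many parts according to position, direction, and lower bounds for $r$ and for the upper limit in (1). After a similarity and a rescaling of intensities, a part $E$ has the following form. It lies in $[0,1/2)^2$, and $I$ has Hölder constant at most 1. Each $\mathbf x\in E$ lies on the graph of an affine function $\ell_{\mathbf x}$ with slope in $[0,1)$, and $I$ is constant on this graph over $[-1,x_1]$. For a fixed $c_1>0$,

$$|I(x_1+\tau,\ell_{\mathbf x}(x_1+\tau))-I(\mathbf x)|\ge c_1\tau^\kappa \tag{3}$$

holds for some arbitrarily small $\tau>0$.

For dyadic $\rho\le1/2$, let $E^\rho$ consist of the $\mathbf x\in E$ that satisfy (3) for some $\tau\in(\rho/2,\rho]$. We shall bound its Hausdorff content by

$$\mathcal H^s_\infty(E^\rho)\le C\rho^{(s-s^*)/2}. \tag{4}$$

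These bounds are summable, and each point of $E$ lies in infinitely many $E^\rho$. Hence (4) implies $\dim E\le s$.

Put $\delta=c_2\rho^\gamma$, with a constant $c_2\le1$ so small that $2\delta^\beta<c_1(\rho/2)^\kappa$. There is a finitely supported measure $\mu$ on $E^\rho$ with $\|\mu\|\ge\mathcal H^s_\infty(E^\rho)/C$ that gives mass at most $Cr^s$ to every square of side $r\ge\delta$. This is the finite stage of Frostman's construction (Mattila 1995, proof of Theorem 8.8), and it needs no measurability.

To each atom $\mathbf x$, attach the triple formed by the point $(x_1+\tau,\ell_{\mathbf x}(x_1+\tau))$ and the slope of $\ell_{\mathbf x}$. We regard $\mu$ also as a measure on these triples.

**Separating the intensity levels.** Join two atoms if their lines meet over $[-1,0]$. The intensity is constant on each connected component of this graph. Of two different components, one lies entirely above the other over $[-1,0]$.

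Define the width of a component as the range of $\ell(-1)$ plus the range of $\ell(0)$ over its lines. The widths sum to at most 6. Each component of width at least $\delta$ forms a *group*.

Group the remaining atoms according to the square of the $\delta$-grid that contains $(\ell(-1),\ell(0))$, and assign these groups width $\delta$. There are $O(1/\delta)$ such groups. Indeed, representatives of the narrow components form a chain increasing in both coordinates, and each remaining atom is within $\delta$ of its representative.

The group widths $w_G$ therefore satisfy $\sum_Gw_G\le C$. Within a group, intensities differ by at most $\delta^\beta$.

Each group satisfies condition (a) of Theorem 2. If $a'>a+\rho$, then $(a,\ell_{\mathbf x'}(a))$ lies on the constant segment of $\mathbf x'$. If also $|g(\omega,\omega')|<\delta$, then $|I(a,b)-I(\mathbf x)|\le2\delta^\beta$, contrary to (3).

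**The mass of a box.** Consider one group and a $(u,w)$-box with $\delta\le w\le C$ and $u=\max(\rho,\delta/w)$.

If $u=\rho$, the corresponding endpoints lie in a rectangle of size $C\rho\times C\rho w$. If $u=\delta/w$, split the ranges of $a$ and of $b-c_0a$ into eight equal parts each. Within a resulting piece, $|g|<\delta$ for all pairs, so (a) confines $a$ to an interval of length $\rho$. The endpoints of that piece lie in a rectangle of size $C\rho\times C\delta$.

Covering these rectangles by squares bounds the mass of the box by

$$C\rho\max(\rho w,\delta)^{s-1}\le C\rho^{s-s^*}\delta^tw^{3-2t}.$$

To check this inequality, note that the ratio of its two sides is a maximum of two powers of $w$. It suffices to compare them at $w=\delta$ and at $w$ of order one, where (2) applies.

**Conclusion.** For $W=Cw_G$ and suitable $b_0,c_0$, the map

$$(a,b,c)\mapsto\left(a,\ \frac{b-c_0a-b_0}{W},\ \frac{c-c_0}{W}\right)$$

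sends the group into $[0,1)^3$ and divides $g$ by $W$. Theorem 2 applies with $\delta/W$ in place of $\delta$ and with $\Lambda=C\rho^{s-s^*}W^{3-t}$. Since $3-t\ge1$, the group has mass at most $C_\epsilon\delta^{-\epsilon}\rho^{s-s^*}w_G$. Summing over groups and taking $\epsilon$ small proves (4). $\square$

## 5 Extremal Images

We prove Theorem 1(ii). Fix $0<\epsilon<1/100$, and put $\eta=\epsilon^2$ and $s=s^*-20\epsilon$. The construction stacks flattened copies of a configuration, a device also used by Logunov and Zakharov (2025).

### 5.1 The pattern at one scale

Given $u\in(0,1)$, take $\delta$ sufficiently small and set

$$n=\lceil\delta^{-\epsilon}\rceil,\quad w=\delta^\eta n^{-2},\quad \delta_*=uw\delta^{1+\eta},\quad \rho=\delta^{1/\gamma},\quad \rho_*=\delta_*^{1/\gamma}/u.$$

Then $\delta^{5\epsilon}\rho\le\rho_*\le\rho\le\delta^{t/2}\le\delta^{2/3}$ and $\delta_*/400\ge\delta^{1+5\epsilon}$.

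Draw the following independently and uniformly: $(a,b,c)$ from the set $X$ of Theorem 3, $\tau$ from the multiples of $\delta^2$ in $[\rho_*,2\rho_*]$, and $i,j$ from $\{0,\ldots,n-1\}$. Define

$$\mathbf z=(a-\tau,\ b-c\tau),\qquad \Theta_{ij}(z_1,z_2)=\left(z_1+\frac in,\ wz_2+\frac{i+jn}{n^2}\right).$$

**Lemma 1** *For every square $S$ of side $r\in[\delta^{1+5\epsilon},1]$, we have $P(\Theta_{ij}\mathbf z\in S)\le Cr^s$, where $C$ is absolute.*

*Proof.* We first bound $P(\mathbf z\in S)$. Each point $(a,b)$ has probability at most $2\delta^{t-2\eta}$. For $r\ge\rho_*$, the spacing of the points gives

$$P(\mathbf z\in S)\le C\delta^{-4\eta}(\delta^t+r^2).$$

For $r<\rho_*$, at most $C\delta^{-2\eta}$ points can contribute. Given the point, $c$ must lie in an interval of length $2r/\rho_*$, and $\tau$ in an interval of length $r$. The spacing of the slopes gives

$$P(\mathbf z\in S)\le C\delta^{-4\eta}\left\{\delta^{3-t}r/\rho_*+\delta^t(r/\rho_*)^2\right\}.$$

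By (2), these bounds are at most $C\delta^{-4\eta}r^{s^*}$ when $r\ge\rho$. When $r<\rho$, they exceed this by a factor of at most $\delta^{-10\epsilon}\le r^{-15\epsilon}$. In all cases,

$$P(\mathbf z\in S)\le C\delta^{-4\eta}r^{s^*-15\epsilon}. \tag{5}$$

If $r\ge1/n$, then for each $\mathbf z$ at most $C(rn)^2$ pairs $(i,j)$ give $\Theta_{ij}\mathbf z\in S$. The required probability is then at most $Cr^2$.

If $r<1/n$, at most $C(1+rn^2)$ pairs can contribute, since $\mathbf z\in[-1,1]^2$. For each, $\Theta_{ij}^{-1}S\cap[-1,1]^2$ is covered by $C\min(1/w,1/r)$ squares of side $r$. Averaging over the $n^2$ pairs multiplies the bound (5) by at most $C\delta^{-\eta}$. Finally, $\delta^{-5\eta}\le r^{-5\epsilon}$ because $r<\delta^\epsilon$. $\square$

### 5.2 Iteration

We build a tree with finitely many nodes in each generation. A node $p$ carries an endpoint $\mathbf x_p$ and a slope $c_p$. Its *segment* has that slope and runs from abscissa $-1$ to $\mathbf x_p$. Generation $k$ carries a probability measure $\mu_k$ and a scale $u_k$. The root has endpoint $(0,0)$ and slope 0, and $u_0=1/100$.

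Suppose generation $k$ has $R$ nodes. Apply Section 5.1 with $u=u_k$, taking $\delta$ so small that

$$20R\delta^\eta/u\le2^{-k-2},\qquad u_{k+1}:=\delta_*/400\le u_k^2. \tag{6}$$

For each node, take an independent uniform shift $\xi_p\in[0,1]$ and put

$$\Xi_p(z_1,z_2)=\mathbf x_p+u\,(z_1,\ c_pz_1+z_2+\xi_p/n^2).$$

Each outcome $(a,b,c,\tau,i,j)$ defines a child of $p$, whose mass is $\mu_k(p)$ times the probability of the outcome. The child has endpoint $\Xi_p\Theta_{ij}\mathbf z$, slope $c_p+wc$, and *target* $\Xi_p\Theta_{ij}(a,b)$. The target lies on the prolongation of its segment, at horizontal distance $u\tau\in[\delta_*^{1/\gamma},2\delta_*^{1/\gamma}]$ past the endpoint.

Consider the lines of slope $c_p$ through the points $\mathbf x_p+(0,u(l+\xi_p)/n^2)$, $l\in\mathbb Z$. By (6), their vertical spacing is at least $80w$. Over $[-1,1]$, the line of a child stays within vertical distance $2w$ of the line with $l=i+jn$. Let $\Gamma_p$ be the set of points within vertical distance $5w$ of these parallel lines.

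Delete a child of $p$ if its endpoint or target lies in $\Gamma_{p'}$ for some $p'\ne p$. A point independent of $\xi_{p'}$ lies in $\Gamma_{p'}$ with probability at most $10\delta^\eta/u$. By (6), we can fix the shifts so that the deleted mass is at most $2^{-k-2}$. Renormalizing defines $\mu_{k+1}$. The product of all the renormalizing factors is at most 2.

The surviving children have two properties.

1. Each endpoint is at vertical distance at least $3w$ from the lines of children of other parents.
2. Each target is at distance at least $\delta_*/2$ from every segment of generation $k+1$.

The first follows from the deletion. For the second, segments with different $(p,i,j)$ are handled by the deletion and the spacing of the parallel lines. For the same $(p,i,j)$ and a different point $(a,b)$, Theorem 3 gives a vertical gap of at least $\delta_*$. Segments aimed at the same target stop at least $\delta_*^{1/\gamma}\ge\delta_*$ before it.

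### 5.3 The limiting image

The endpoint coordinates and slope of a child differ from those of its parent by at most $4u_k$. They therefore converge along each infinite branch. Let $E$ be the set of limiting endpoints, and let $F$ be the compact union of the limiting segments. Define

$$I(\mathbf x)=\operatorname{dist}(\mathbf x,F)^\beta.$$

This image is $\beta$-Hölder and vanishes exactly on $F$.

**Dimension.** We claim that $\mu_k$ gives mass at most $C^{k+1}r^s$ to the endpoints in any square of side $r\ge u_k$. In passing from $k$ to $k+1$, the case $r\ge u_k$ follows by enlarging the square. If $u_{k+1}\le r<u_k$, the contributing parents have total mass $O(C^{k+1}u_k^s)$. By Lemma 1, each sends a fraction $O((r/u_k)^s)$ into the square. This proves the claim for large $C$.

A diagonal subsequence of the $\mu_k$ defines a probability measure on the branches, giving each node at most twice its original mass. Its image on $E$ gives mass $O(C^kr^s)$ to squares of side $r\in[u_k,u_{k-1})$. By (6), $C^k=r^{-o(1)}$. The mass distribution principle yields $\dim E\ge s$.

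**Condition (1).** After generation $k+1$, a segment moves by less than $\delta_*/8$. So does the point at horizontal distance $u\tau$ along its prolongation. By property 2, the limiting position of this point is at distance at least $\delta_*/4$ from $F$. Since $u\tau\le2\delta_*^{1/\gamma}$ and this holds in every generation, each point of $E$ satisfies (1).

**Partial degeneracy.** Two different branches eventually pass through different parents. By property 1 and $\delta_*\le w$, no $\mathbf x\in E$ lies on a limiting segment with a different endpoint.

Now let $J$ be any segment contained in $F$, and fix $\theta>0$. Consider the part of $J$ covered by limiting segments that make an angle of at least $\theta$ with $J$. For large $k$, this part lies in those $\Gamma_p$ of generation $k$ whose direction makes an angle of at least $\theta/2$ with $J$. Its length is therefore at most $C_\theta R\delta^\eta/u$, which tends to zero by (6). Hence almost every point of $J$ lies on a limiting segment collinear with $J$.

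If some $\mathbf x\in E$ were interior to $J$, one of these collinear segments would extend to the right of $\mathbf x$. It would then contain $\mathbf x$, which is impossible. Thus every point of $E$ is 1-D partial degenerate.

Finally, carry out the construction for a sequence $\epsilon\to0$. Place similar copies of the resulting sets $F$ in $\Omega$, converging to a point, with each copy at a positive distance from the union of the others. The $\beta$th power of the distance to their union gives dimension at least $s^*$. Part (i) gives equality. $\square$

## 6 Concluding Remarks

Theorem 1 gives the exact trade-off between how abruptly constant segments can end and how numerous their endpoints can be. Its upper bound is local. It therefore also applies to images with step edges, inside every open region where they are locally $\beta$-Hölder.

Several questions remain. We have treated planar images with $\beta\le1$, and the argument uses both restrictions. We do not know whether $E_\kappa(I)$ can have positive area at $\kappa=3\beta/2$. The theorem also concerns true intensities, so the accuracy with which these endpoints can be detected from noisy pixels is still to be determined.

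## Appendix: Proofs of Theorems 2 and 3

### A.1 Two lemmas

The first lemma is the high–low inequality, which goes back to Roth (1972). See also Guth, Solomon and Wang (2019) and Cohen et al. (2025, Theorem 1.7). We prove the form that we need.

**Lemma 2** *Let $\varphi$ be smooth and supported in $[-5,5]$, with $\int\varphi=0$, and let $0<r\le1$. Let $\mu_1$ be a finite measure on points $(a,b)\in[0,1)^2$, and $\mu_2$ a finite measure on pairs $(c,e)\in[-1,1]^2$. Suppose that they give mass at most $M_1$ and $M_2$, respectively, to each square of side $r$. Then*

$$\left|\iint\frac1r\,\varphi\!\left(\frac{b-ca-e}{r}\right)d\mu_1\,d\mu_2\right|\le C_\varphi\left(\|\mu_1\|\,\|\mu_2\|\,M_1M_2\,r^{-3}\right)^{1/2}.$$

*Proof.* Write the integrand as $f_{c,e}(a,b)$, and put $f=\int f_{c,e}\,d\mu_2$. Choose a smooth $\zeta\ge0$ that is supported in $[-1,3]$ and equals 1 on $[0,2]$. With $A$ the autocorrelation of $\varphi$,

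$$\iint\zeta(a)f_{c,e}f_{c',e'}\,db\,da=\frac1r\int\zeta(a)\,A\!\left(\frac{(c-c')a+e-e'}{r}\right)da.$$

This vanishes unless $|e-e'|\le3|c-c'|+10r$. Since $\int\varphi=0$, the function $A$ is the second derivative of a compactly supported function. Two integrations by parts bound the expression by $Cr^{-1}(1+|c-c'|/r)^{-3}$.

For fixed $(c,e)$, the contributing pairs with $|c-c'|\le2^lr$ have mass at most $C4^lM_2$. Summing over $l\ge0$ gives

$$\int_{[0,2]^2}f^2\le C\|\mu_2\|M_2/r.$$

The same argument, with $\varphi'$ and $\varphi''$, gives this bound for $r\partial_af$, $r\partial_bf$ and $r^2\partial_a\partial_bf$. On a square of side $r$, $\sup f^2$ is at most $Cr^{-2}$ times the sum of the squared $L^2$ norms of these four functions there. Hence $\int f^2d\mu_1\le CM_1\|\mu_2\|M_2r^{-3}$. The Cauchy–Schwarz inequality finishes the proof. $\square$

A *site* is a pair $p=(i,j)$ of nonnegative integers with $i+j\le m$.

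**Lemma 3** *Suppose that some sites are declared active, and that each active site has an integer step length $1\le l\le m-i-j$. A walk starts at $(0,0)$. From an active site it moves by $(l,0)$ or $(0,l)$ with equal probabilities, and at an inactive site it stops. Let $\pi(p)$ be the probability that it visits $p$. For large $m$,*

$$\sum_{p\ \mathrm{active}}\pi(p)^2\le Cm/\log m.$$

*Proof.* Put $\theta=2/\log m$. Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(r)=\max\{0,1-\theta\log(1+r)\}$ for $r>0$. Then $0\le\psi\le\sqrt m$ and $\psi(1)\ge1/2$. For $0<l\le r$,

$$\psi(r+l)+\psi(r-l)-2\psi(r)\ge-\theta\int_0^l\log\frac{l+z}{l-z}\,dz\ge-2\theta l.$$

The last bound also holds for $l>r$, since then $\psi(r+l)+\psi(r-l)\ge\psi(2r)+\psi(0)$.

Run two independent walks. Among those not yet stopped, always move the one with smaller $i+j$, choosing the first in a tie. Let $Z$ be the difference between their values of $i-j$. A move of length $l$ changes $Z$ by $\pm l$ with equal probabilities. The expected increment of $\psi(Z)$ is thus at least $-\theta l$, and it is at least $1/2$ when $Z=0$.

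The lengths of all moves sum to at most $2m$. So the expected number of moves made from $Z=0$ is at most $2\sqrt m+4\theta m$.

If both walks visit an active site $p$, the first to arrive waits for the second, and a move is then made from $Z=0$. This event has probability $\pi(p)^2$. Summing over $p$ proves the lemma. $\square$

### A.2 Proof of Theorem 2

Normalize $\Lambda=1$. Here $C$ denotes absolute constants. Fix a large integer $L$ and then a much larger integer $m$, both depending only on $\epsilon$. Put $q=\lceil\delta^{-1/m}\rceil$.

For $\delta$ bounded away from zero, the theorem follows from (b) with $w=1$. We may therefore assume that $q$ is large in terms of $m$. In particular, $q^{-m}\le\delta\le q^{1-m}$, and all logarithmic factors below are at most $q$.

**Step 1: Cells.** For a site $(i,j)$, put $u=q^{-i}$ and $w=q^{-j}$. Let $\mathcal B(i,j)$ be the partition of the triples by the values of

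$$a_0=u\lfloor a/u\rfloor,\qquad c_0=w\lfloor c/w\rfloor,\qquad b_0=uw\left\lfloor\frac{b-c_0a}{uw}\right\rfloor.$$

Then $\mathcal B(i+1,j)$ refines $\mathcal B(i,j)$. Let $\mathcal B'(i,j)$ be the refinement of $\mathcal B(i,j)$ by grid intervals of length $q^{-j-L}$ in $c$.

A cell is *rescaled* into $[0,1)^3$ by

$$(a,b,c)\mapsto\left(\frac{a-a_0}{u},\ \frac{b-c_0a-b_0}{uw},\ \frac{c-c_0}{w}\right),$$

which divides $g$ by $uw$. In rescaled coordinates, put $e=b-ca$. A *point square* is a grid square in $(a,b)$, and a *line square* is a grid square in $(c,e)$.

A point square of side $q^{-l}$ is a cell of $\mathcal B(i+l,j)$. A line square of side $q^{-l}$ meets at most three cells of $\mathcal B(i,j+l)$. Indeed, if $\bar c$ is its left endpoint in $c$, then $b-\bar ca=e+(c-\bar c)a$ ranges over an interval of length at most $2q^{-l}$.

**Step 2: Uniformization.** There are $M\le2(m+1)^2$ partitions, each with at most $q^{4m}$ cells. Discard all atoms that lie in a cell of mass below $q^{-5m}\|\mu\|$. This removes at most half the mass.

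Classify the other atoms by the original masses of their $M$ cells, each rounded up to a power of two. There are at most $N=(5m\log_2q+2)^M$ classes. Keep a class of mass at least $\|\mu\|/(2N)$. If its rounded mass for a partition is $n$, it meets at most $2\|\mu\|/n$ cells of that partition.

Put $K=8MN\le q$. Repeatedly delete any occupied cell whose remaining mass is below its value of $n/K$. This removes at most $\|\mu\|/(4N)$, so some mass survives.

We now work with the surviving measure. Let $n(i,j)$ and $n'(i,j)$ be the rounded masses for $\mathcal B(i,j)$ and $\mathcal B'(i,j)$. Every occupied cell has mass between $1/K$ times its rounded mass and its rounded mass. Also, $n(0,0)$ is at least the original total mass.

Let $\nu(i,j)$ be the largest number of occupied cells of $\mathcal B'(i,j)$ in one cell of $\mathcal B(i,j)$. It is nonincreasing in $i$, and

$$1\le\nu(i,j)\le q^L,\qquad \nu(i,j)\le Kn(i,j)/n'(i,j).$$

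For $i+j+L\le m$, put $\Delta(i,j)=\log_q\{\nu(i,j)/\nu(i+L,j)\}\in[0,L]$. Telescoping gives $\sum_i\Delta(i,j)\le L^2$ for each $j$. Hence

$$\sum_p\Delta(p)^2\le L^3m. \tag{7}$$

**Step 3: Active sites.** Define

$$\Psi(i,j)=\log_qn(i,j)+ti+(3-t)j.$$

Let $i_0$ be the largest integer in $[0,m]$ with $q^{-i_0}\ge\rho$, and put $i^*(j)=\min(i_0,m-j)$.

Suppose $i\ge i^*(j)$. A cell of $\mathcal B(i,j)$ is then covered by $q^2$ of the boxes in (b), taken with $w=\max(q^{-j},\delta)$. Thus $n(i,j)\le q^{C-tm-(3-2t)j}$. Since $i+j\le m$,

$$\Psi(i,j)\le C\qquad\text{whenever }i\ge i^*(j). \tag{8}$$

Call a site *active* if $\Psi>3L$. Fix an active site $p=(i,j)$. By (8), $h=i^*(j)-i$ is positive. Rescale an occupied cell of $\mathcal B(i,j)$, and let $Y$ be its mass.

Divide this cell into $q^h$ slabs according to $\iota=\lfloor q^ha\rfloor$. Each slab consists of $q^h$ point squares of side $q^{-h}$. By (8) and $t\ge1$, its mass is at most

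$$q^hn(i+h,j)\le q^{C-\Psi(p)}n(i,j)\le q^{C+1-3L}Y. \tag{9}$$

Summing over slabs shows that $h\ge L$. In particular, $k=m-i-j\ge L$.

Call a pair $(\omega,\omega')$ in the cell *distant* if $\iota'\ge\iota+2$. In the original coordinates, such a pair has $a'-a>q^{-i^*(j)}\ge\rho$. By (a), its rescaled gap satisfies $|g|\ge q^{-k}$.

**Step 4: Many distant pairs have a small gap.** Let $N_1$ and $N_2$ be the numbers of occupied point squares and line squares of side $q^{-L}$. Then

$$N_1\le KY/n(i+L,j),\qquad N_2\le2q^L\nu(i,j).$$

Call an atom with abscissa $\bar a$ *good* if its point square has mass at least $Y/(4N_1)$ in $\{a\le\bar a\}$, and its line square has mass at least $Y/(4N_2)$ in $\{a\ge\bar a\}$. Each requirement fails on a set of mass at most $Y/4$. The good atoms therefore meet at least $Y/(2n'(i+L,j))$ cells of $\mathcal B'(i+L,j)$. Choose one good atom in each of these cells.

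For each chosen atom, take all pairs with $\omega$ in its point square, $\omega'$ in its line square, and $a\le\bar a\le a'$. These pairs satisfy $|g|\le4q^{-L}$. Different chosen atoms give disjoint sets of pairs, because $\omega$ determines the point square and $\omega'$ determines the slope interval. The total product mass is at least

$$\frac{Y}{2n'(i+L,j)}\cdot\frac{Y}{4N_1}\cdot\frac{Y}{4N_2}\ge\frac{q^{-L-\Delta(p)}\,Y^2}{64K^2}. \tag{10}$$

By (9), the pairs with $a\le a'$ that are not distant have mass at most $2q^{C+1-3L}Y^2$. Since $\Delta(p)\le L$ and $L$ is large, this is less than half the right side of (10).

**Step 5: Passing to finer scales.** Fix a smooth $\chi\ge0$ that equals 1 on $[-4,4]$ and is supported in $(-5,5)$. Put

$$H(r)=\frac1r\iint_{\mathrm{distant}}\chi\left(g(\omega,\omega')/r\right)d\mu\,d\mu.$$

Step 4 gives $H(q^{-L})\ge q^{-\Delta(p)-C}Y^2$. Step 3 gives $H(r)=0$ for $r\le q^{-k}/5$.

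Split the distant pairs according to the leading binary digit at which $\iota+1$ and $\iota'$ differ. This gives $O(m\log q)$ families of product sets $P\times P'$. Within a family, the sets $P$ are disjoint and so are the sets $P'$. Hence $\sum\{\mu(P)\mu(P')\}^{1/2}\le Y$ for each family.

For $q^{-k}/5<r\le q^{-L}$, choose an integer $l\in[L,k]$ with $q^{-l-1}\le r\le q^{-l}$. Apply Lemma 2 to each product set, with $\varphi(z)=\chi(z)-2\chi(2z)$. By Step 1,

$$|H(r)-H(r/2)|\le q^CY\left\{n(i+l,j)\,n(i,j+l)\,q^{3l}\right\}^{1/2}.$$

Sum this over the $O(m\log q)$ successive halvings of $q^{-L}$, and use $Y\ge n(i,j)/K$. We obtain an $l\in[L,k]$ such that

$$\Psi(i,j)\le\tfrac12\left\{\Psi(i+l,j)+\Psi(i,j+l)\right\}+\Delta(i,j)+C. \tag{11}$$

**Step 6: Averaging.** Run the walk of Lemma 3 with these step lengths. It makes at most $m/L$ moves and stops where $\Psi\le3L$. By (11), (7), Lemma 3 and the Cauchy–Schwarz inequality,

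$$\Psi(0,0)\le3L+\frac{Cm}{L}+\sum_{p\ \mathrm{active}}\pi(p)\Delta(p)\le3L+\frac{Cm}{L}+\frac{CL^{3/2}m}{\sqrt{\log m}}.$$

This is at most $\epsilon m$ if first $L$ and then $m$ are chosen large. The original total mass is therefore at most $n(0,0)\le q^{\epsilon m}\le C_\epsilon\delta^{-\epsilon}$. $\square$

### A.3 Proof of Theorem 3

Take a totally real number field of degree $d>2/\eta$, regarded as a subfield of $\mathbb R$. A field generated by square roots of primes will do. Let $\mathcal O$ be its ring of integers, which the $d$ conjugates embed as a lattice in $\mathbb R^d$. Constants may now depend on this field.

A nonzero $z\in\mathcal O$ has norm at least 1 in absolute value. It follows that $\operatorname{Tr}z^2\ge d$. If all its conjugates are at most $B$ in absolute value, it also follows that

$$|z|\ge B^{1-d}. \tag{12}$$

**The configuration.** Define $G$ and $Q$ by $G^d=\delta^{-t/2}$ and $Q^d=\delta^{-(1-t/2)}$. Then $G\le Q^3$, and both $Q$ and $G/Q$ tend to infinity as $\delta\to0$. Choose

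- $\mathbf q=(q_1,q_2)\in\mathcal O^2$ generating the unit ideal, with all conjugates in $[Q,2Q]$;
- $z\in\mathcal O$ with all conjugates in $[G/Q,2G/Q]$;
- $\mathbf e\in\mathcal O^2$ with all conjugates in $[-Q/8,Q/8]$.

There are at least $Q^{2d}/C$ choices of $\mathbf q$. To see this, exclude common prime factors $\mathfrak p$ of norm at most a fixed $B$. By the Chinese remainder theorem, this leaves an asymptotic proportion $\prod_{N\mathfrak p\le B}(1-N\mathfrak p^{-2})$, which is bounded below independently of $B$. Any $\mathfrak p$ has at most $CQ^d/N\mathfrak p$ elements in the box, since its elements are $(N\mathfrak p)^{1/d}$-separated from each other and from zero. So the larger primes remove a proportion at most $C\sum_{N\mathfrak p>B}N\mathfrak p^{-2}$, which is small for large $B$.

Put $\mathbf p=z(-q_2,q_1)+\mathbf e$. Given $\mathbf q$, the vector $\mathbf p$ determines $z$, since two candidates would differ by at most $1/4$ in every conjugate. We obtain at least $(GQ^3)^d/C=\delta^{-(3-t)}/C$ pairs $(\mathbf p,\mathbf q)$. In every conjugate,

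$$G/2\le|p_1|,|p_2|\le5G,\qquad |\mathbf p\cdot\mathbf q|=|\mathbf e\cdot\mathbf q|\le Q^2/2. \tag{13}$$

The integer $\operatorname{Tr}(\mathbf p\cdot\mathbf p)$ takes at most $CG^2$ values. Keep the pairs with its most frequent value, and form the triples

$$\omega=(p_1/G,\ p_2/G,\ q_2/q_1).$$

Each triple arises $O(1)$ times, because proportional choices of $\mathbf q$ differ by a factor in $\mathcal O$ whose conjugates lie in $[1/2,2]$. So there are at least $\delta^{-(3-t)}/(CG^2)$ triples.

**Different points.** If $\mathbf p\ne\mathbf p'$, then (12) separates the two points by at least $G^{-d}/C=\delta^{t/2}/C$. Moreover,

$$g(\omega,\omega')=\frac{\det(\mathbf q',\mathbf p-\mathbf p')}{Gq_1'}.$$

Suppose the determinant vanishes. Since $q_1',q_2'$ generate the unit ideal, $\mathbf p=\mathbf p'+y\mathbf q'$ for some nonzero $y\in\mathcal O$. Let $y_1,\ldots,y_d$ be its conjugates. By (13),

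$$0=\operatorname{Tr}(\mathbf p\cdot\mathbf p-\mathbf p'\cdot\mathbf p')=\operatorname{Tr}\left(y^2\,\mathbf q'\cdot\mathbf q'+2y\,\mathbf p'\cdot\mathbf q'\right)\ge Q^2\sum_l\left(2y_l^2-|y_l|\right).$$

The last sum is positive, because $\sum|y_l|\le(d\sum y_l^2)^{1/2}\le\sum y_l^2$. This contradiction shows that the determinant is nonzero. Its conjugates are at most $CGQ$ in absolute value, so (12) gives $|g|\ge(GQ)^{-d}/C=\delta/C$.

**The same point.** If $\mathbf p=\mathbf p'$, use the identity

$$p_1\det(\mathbf q,\mathbf q')=q_2'\,(\mathbf p\cdot\mathbf q)-q_2\,(\mathbf p\cdot\mathbf q').$$

By (13), every conjugate of $\det(\mathbf q,\mathbf q')$ is at most $4Q^3/G$ in absolute value. By (12), distinct slopes therefore differ by at least

$$(Q^3/G)^{-d}/(CQ^2)=\delta^{3-2t}/(CQ^2).$$

Finally, the map $(a,b,c)\mapsto((a+5)/10,(b+5)/20,c/2)$ places the triples in $[0,1]^3$ and divides $g$ by 20. Since $G^2,Q^2\le\delta^{-2/d}$ and $2/d<\eta$, all the stated bounds hold for small $\delta$. $\square$
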